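# Principal subtransformations and the Q-property in semidefinite linear complementarity problems

Claude

*Autonomous unpublished manuscript*

A linear transformation $L$ on the space $S^n$ of real symmetric matrices has the **Q**-property when its semidefinite complementary cones cover the space. This article studies the covering question under the assumption that every principal subtransformation of $L$ has the $\mathbf{R_0}$-property, which holds in particular if no principal minor vanishes. We show that, if $n$ is even or $L$ is self-adjoint, such an $L$ has the **Q**-property if and only if it maps some positive definite matrix to a positive definite matrix. In these cases exactly one of $L$ and $-L$ has the **Q**-property. Without self-adjointness the criterion fails for every odd $n\ge 3$. It holds on all other irreducible symmetric cones and on no reducible one. The main tool is an exact formula for the degree of such a transformation on an irreducible symmetric cone, as a signed count of the permutations with a given descent set. In the complex Hermitian case and in the self-adjoint case we also classify these transformations by the feasibility of their principal subproblems, and obtain sharp lower bounds for the generic number of solutions.

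*Keywords:* Semidefinite linear complementarity problem; Principal subtransformation; **Q**-property; **S**-property; $\mathbf{R_0}$-property; Degree; Symmetric cone

*AMS Subject Classifications:* 90C33, 15B48, 17C20, 55M25

## 1. Introduction

Let $L:S^n\to S^n$ be linear and let $Q\in S^n$. The semidefinite linear complementarity problem SDLCP$(L,Q)$ asks for an $X$ with

$$X\succeq 0,\qquad Y=L(X)+Q\succeq 0,\qquad \langle X,Y\rangle=0 .$$

The transformation has the **Q**-property if a solution exists for every $Q$. It has the **S**-property if $L(X)\succ0$ for some $X\succ 0$, which amounts to saying that the two inequalities alone can be met for every $Q$. The **S**-property is a single strict semidefinite feasibility problem. It is necessary for the **Q**-property and in general far from sufficient. In the ordinary linear complementarity problem (LCP) the two differ already for $2\times2$ matrices with nonzero principal minors, and for larger matrices of this kind the **Q**-property need not even survive small perturbations, see [4,15].

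The standard route to the **Q**-property in the semidefinite setting is Karamardian's theorem [14], whose hypothesis forces the degree of $L$ to be one. It covers the **P**-property and strict semimonotonicity [8,10]. Equivalence of **Q** and **S** is known for Lyapunov and Stein transformations and, more generally, for **Z**-transformations [11]. For recent work on other special families see [18]. Malik and Mohan [16] approached solvability through the faces of the cone. To each face they attached a complementary cone and a principal subtransformation (see also [9]). They studied the relation between the **Q**- and $\mathbf{R_0}$-properties, and described the self-adjoint transformations all of whose principal subtransformations are strictly semimonotone. The corresponding matrix class is Cottle's class of completely **Q** matrices [3].

In this article we ask only that the principal subtransformations have the $\mathbf{R_0}$-property. No sign, order or monotonicity condition is imposed. Unlike the faces of the orthant, the faces of $S^n_+$ of a given rank form a connected family, and this turns out to make the semidefinite problem much more rigid than the LCP. In section 2 we show that $L$ determines one sign for each rank. In section 3 we compute the degree of $L$ from these signs. It can be exponentially large in $n$. In section 4 we treat self-adjoint transformations by a variational argument, which works even when the degree is zero. Section 5 contains the main result, Theorem 4: **within this class, the Q- and S-properties coincide on a symmetric cone exactly when the cone is irreducible and is not $S^n_+$ with $n\geq3$ odd.** In section 6 we determine the possible sign sequences, except for non-self-adjoint transformations on $S^n$, $n\ge3$.

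Some of the ideas have antecedents in matrix theory. The passage to the boundary in section 2 is in the spirit of Kaplansky's completely mixed games [13], extended to cones in [7], and of the study of exact order matrices in [17]. Matrices whose LCP degrees are binomial coefficients were found by Howe [12].

We work in a Euclidean Jordan algebra $\mathcal E$ with unit $I$, cone of squares $K$ and trace inner product, and we keep the name SDLCP. Nothing essential is lost by thinking of real symmetric or complex Hermitian matrices. We write $X\succeq0$ for $X\in K$, $X\succ0$ for $X\in\operatorname{int}K$, and $Z=Z_+-Z_-$ for the decomposition into positive and negative parts. The adjoint of $L$ is $L^*$, and ri denotes relative interior. We use the following facts from [5].

The faces of $K$ correspond to the idempotents $C$. The face $F_C$ is the cone of squares of the subalgebra $\operatorname{span}F_C$, and its *rank* is that of $C$. The orthogonal projection $P_C$ onto $\operatorname{span}F_C$ depends continuously on $C$ and maps $K$ onto $F_C$. For matrices, $P_CX=CXC$. An element $W\in\operatorname{span}F_C$ lies in $\operatorname{ri}F_C$ if and only if $W+I-C\succ0$. The *support* of $X\succeq0$ is the idempotent $C$ with $X\in\operatorname{ri}F_C$.

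The cone $K$ is irreducible exactly when $\mathcal E$ is simple. Suppose this is so, and let $n$ be the rank. Then the idempotents of rank $r$ form a compact connected manifold $G_r$. The off-diagonal Peirce spaces $\mathcal E_{ij}$ of all Jordan frames have a common dimension $a$, and each $\operatorname{span}F_C$ of rank at least two is simple with the same $a$. If $n\ge3$ then $a\in\{1,2,4,8\}$, and $a=1$ means $\mathcal E\cong S^n$. **Except in Theorem 4, $\mathcal E$ is simple of rank $n$.**

## 2. Completely $\mathbf{R_0}$ transformations and their signs

*Definition 1*

(a) $L$ has the $\mathbf{R_0}$-property if SDLCP$(L,0)$ has no nonzero solution.

(b) For a face $F=F_C\neq\{0\}$, the *principal subtransformation* $L_{FF}$ is the restriction of $P_CL$ to $\operatorname{span}F$, see [16]. Its determinant is a *principal minor* of $L$. Properties of $L_{FF}$ always refer to the cone $F$.

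(c) $L$ is *completely* $\mathbf{R_0}$ if every $L_{FF}$, including $L$ itself, has the $\mathbf{R_0}$-property.

Note that $(L_{FF})^*=(L^*)_{FF}$.

LEMMA 1

(i) *$L$ is completely $\mathbf{R_0}$ if and only if $P_CL(X)\ne0$ for every nonzero $X\succeq0$, where $C$ is the support of $X$. In particular, a transformation with nonzero principal minors is completely $\mathbf{R_0}$.*

(ii) *$L$ fails to have the* **S**-*property if and only if $L^*(X)\preceq0$ for some nonzero $X\succeq0$.*

*Proof* (i) If $P_CL(X)=0$, then $X$ solves the homogeneous problem on $F_C$. Conversely, let $X\ne0$ solve the homogeneous problem on a face $F$. Then $P_CL(X)=P_CL_{FF}(X)$ belongs to $F_C$ and is orthogonal to $X\in\operatorname{ri}F_C$, so it is zero.

(ii) The **S**-property fails exactly when $L(K)$ misses $\operatorname{int}K$. Now apply the separation theorem. ■

THEOREM 1 *$L$ is completely $\mathbf{R_0}$ if and only if there are signs $s_1,\dots,s_n\in\{1,-1\}$ such that both $s_rL_{FF}$ and $s_rL^*_{FF}$ have the* **S**-*property for every face $F$ of rank $r$. In that case, for every such face,*

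(i) *neither $-s_rL_{FF}$ nor $-s_rL_{FF}^*$ has the* **S**-*property;*

(ii) *if $r\ge2$ and $s_r\ne s_{r-1}$, then $s_rL_{FF}$ is invertible and its inverse maps $F\setminus\{0\}$ into $\operatorname{ri}F$.*

*Proof* If part

Let $X\ne0$ lie in the relative interior of a face $F$ of rank $r$. Choose $V\in F$ with $s_rL^*_{FF}(V)\in\operatorname{ri}F$. Then $s_r\langle V,L_{FF}(X)\rangle>0$, and Lemma 1(i) applies.

Only if part

Say that a face $F$ *has sign* $s$ if $sL_{FF}$ and $sL^*_{FF}$ both have the **S**-property. By Lemma 1(ii), their negatives then do not. So a face has at most one sign, and (i) is automatic.

We use induction on $r$, and show first that each face of rank $r$ has a sign. For $r=1$ this is clear, since $L_{FF}$ is a nonzero scalar. Let $F$ have rank $r\geq2$ and put $T=s_{r-1}L_{FF}$. Every point of the relative boundary $\partial F$ lies in a face of rank $r-1$ contained in $F$. Projecting onto the span of that face, we obtain from the induction hypothesis and Lemma 1(ii) that

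$$T(X)\notin -F\quad\text{and}\quad T^*(X)\notin-F\qquad\text{for all nonzero }X\in\partial F. \tag{1}$$

*Case 1: $T^*$ has the* **S**-*property.* Take $V\in\operatorname{ri}F$ with $T^*(V)\in\operatorname{ri}F$. If $T$ does not have the **S**-property, there is a nonzero $X\in F$ with $T^*(X)\in-F$. Choose $t\ge0$ with $X-tV\in\partial F$. This point is nonzero, because $X$ cannot be a positive multiple of $V$, and its image under $T^*$ lies in $-F$. This contradicts (1). Hence $F$ has sign $s_{r-1}$.

*Case 2: $T^*$ does not have the* **S**-*property.* There is a nonzero $X\in F$ with $T(X)\in-F$. By (1), $X\in\operatorname{ri}F$, and by the $\mathbf{R_0}$-property, $T(X)\neq0$. Suppose $T(Z)=0$ with $Z\ne0$. Then $Z$ is not a multiple of $X$, so the line $X+tZ$ meets $\partial F$ at a nonzero point, contradicting (1). Thus $T$ is invertible.

The convex set $-T^{-1}(F\setminus\{0\})$ contains $X$ and, by (1), misses $\partial F$. It is therefore contained in $\operatorname{ri}F$. Equivalently, $\langle U,-T^{-1}(W)\rangle>0$ for all nonzero $U,W\in F$, a condition that passes to the adjoint. So $-T$ and $-T^*$ have the **S**-property. Hence $F$ has sign $-s_{r-1}$, and the conclusion of (ii) holds.

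It remains to see that the sign is the same for all faces of rank $r$. Let $F=F_{C_0}$ have sign $s$, and take $V\in\operatorname{ri}F$ with $sL^*_{FF}(V)\in \operatorname{ri}F$. By continuity, for all $C\in G_r$ near $C_0$,

$$P_CV+I-C\succ0,\qquad sP_CL^*(P_CV)+I-C\succ0. \tag{2}$$

So $F_C$ does not have sign $-s$. The sign is thus locally constant on the connected set $G_r$. ■

We call $s_1,\dots,s_n$ the *signs* of $L$ and put

$$D=D(L)=\{r: s_r=-1\}.$$

Thus $L$ has the **S**-property exactly when $n\notin D$. The theorem also shows that $L^*$ is completely $\mathbf{R_0}$, with the same signs.

The conditions imposed on $V$ above are convex. We may therefore patch the local choices (2) by a partition of unity. This gives continuous maps $V_r:G_r\to\mathcal E$ such that

$$V_r(C)\in\operatorname{ri}F_C,\qquad s_r\langle V_r(C),L(X)\rangle>0\quad\text{for all nonzero }X\in F_C. \tag{3}$$

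## 3. Degree of a completely $\mathbf{R_0}$ transformation

*Definition 2* A continuous map $g:K\to\mathcal E$, positively homogeneous of degree one, is *admissible* if $P_Cg(X)\neq0$ for every nonzero $X\succeq0$ with support $C$. Its *normal map* is

$$\Phi_g(Z)=g(Z_+)-Z_- .$$

For admissible $g$, the map $\Phi_g$ vanishes only at the origin, because $P_CZ_-=0$ when $C$ is the support of $Z_+$. Being homogeneous, $\Phi_g$ is proper and has a Brouwer degree, denoted by $\deg g$. This degree is constant along homotopies of admissible maps.

By Lemma 1, a completely $\mathbf{R_0}$ transformation $L$ is admissible. The map $Z\mapsto Z_+$ is a bijection from $\Phi_L^{-1}(-Q)$ to the solution set of SDLCP$(L,Q)$. Call $Q$ *regular* if every $Z\in\Phi_L^{-1}(-Q)$ has no zero eigenvalue and has $\Phi_L'(Z)$ invertible. The map $\Phi_L$ is Lipschitz, and it is smooth off the null set of singular elements. So almost every $Q$ is regular, by Sard's theorem. As in the LCP [6], $\deg L\ne0$ implies the **Q**-property, and for regular $Q$ the number of solutions is finite and at least $|\deg L|$.

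For a permutation $\sigma$ of $\{1,\dots,n\}$, let $\operatorname{Des}\sigma=\{i:\sigma(i)>\sigma(i+1)\}$, and let $\operatorname{inv}\sigma$ be its number of inversions. Let $\beta_n(D)$ be the number of permutations with $\operatorname{Des}\sigma=D$.

THEOREM 2 *If $L$ is completely $\mathbf{R_0}$ and $D=D(L)$, then*

$$\deg L=(-1)^{|D|}\sum_{\operatorname{Des}\sigma=D}(-1)^{a\operatorname{inv}\sigma}. \tag{4}$$

*The sum is empty when $n\in D$.*

*Proof* We deform $L$, through nonlinear admissible maps, to a map that depends only on the signs.

Let $X=\sum x_iE_i$ be a spectral decomposition of $X\succeq0$, with $x_1\ge\dots\ge x_n\ge x_{n+1}=0$. Put $\lambda_r=x_r-x_{r+1}$ and $C_r=E_1+\dots+E_r$. Then

$$X=\sum_r\lambda_rC_r. \tag{5}$$

Each $\lambda_r$ is continuous in $X$. The idempotent $C_r$ is uniquely determined and continuous on the set where $\lambda_r>0$. Terms with $\lambda_r=0$ are omitted from all such sums. For $X\neq0$ define

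$$g(X)=\sum_r s_r\lambda_r\theta_rV_r(C_r),\qquad \theta_r=\frac{\max\{0,\;s_r\langle V_r(C_r),L(X)\rangle\}}{\|X\|},$$

$$g_0(X)=\sum_r s_r\lambda_rC_r,$$

and let $g(0)=g_0(0)=0$. Both maps are positively homogeneous. They are continuous because the factor multiplying each $\lambda_r$ is bounded.

Let $X$ have rank $p\ge1$. Its support is $C_p$, we have $\lambda_p>0$, and $\lambda_r=0$ for $r>p$. By (3), $\theta_p>0$. Hence $g(X)\in\operatorname{span}F_{C_p}$ and

$$\langle g(X),L(X)\rangle=\|X\|\sum_r\lambda_r\theta_r^2>0 .$$

For $0\le t\le1$, the element $(1-t)L(X)+tg(X)$ therefore has positive inner product with $g(X)$. So $(1-t)L+tg$ is admissible.

Next, $E_p\in F_{C_p}$ is orthogonal to $F_{C_r}$ for $r<p$. Thus

$$s_p\langle E_p,(1-t)g(X)+tg_0(X)\rangle=\lambda_p\big[(1-t)\theta_p\langle E_p,V_p(C_p)\rangle+t\big]>0 .$$

So $(1-t)g+tg_0$ is admissible as well, and $\deg L=\deg g_0$.

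Write $\Phi=\Phi_{g_0}$. Fix an element $W$ with eigenvalues $\omega_1>\dots>\omega_n>0$. Suppose $\Phi(Z)=W$, where $Z=\sum z_iE_i$ and $z_1\ge\dots\ge z_n$. Then $W=\sum w_iE_i$ in the same frame. If $z_n\le0$ we would have $w_n=z_n\le 0$. Hence $Z\succ0$ and, with $w_{n+1}=z_{n+1}=0$,

$$w_r-w_{r+1}=s_r(z_r-z_{r+1}),\qquad r=1,\dots,n. \tag{6}$$

The frame of $W$ is unique up to order, so the ordered frame $(E_i)$ is determined by the permutation $\sigma$ with $w_i=\omega_{\sigma(i)}$. For a given $\sigma$, the system (6) has a solution with $z_1\ge\dots\ge z_n>0$ if and only if $\operatorname{Des}\sigma=D$. That solution is unique and has distinct entries. So the preimages of $W$ correspond to the permutations in (4), and $\Phi$ is smooth near each of them.

It remains to find the sign of $\det\Phi'(Z)$. By (6), $\Phi'(Z)$ preserves the span of the $E_i$ and has determinant $\prod s_r=(-1)^{|D|}$ there. For $H\in\mathcal E_{ij}$, the derivation

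$$\delta(X)=4\big(H\circ(E_i\circ X)-E_i\circ(H\circ X)\big)$$

sends $E_i$ to $H$, $E_j$ to $-H$, and the other $E_l$ to $0$. (For matrices, $\delta$ is an infinitesimal rotation.) Since $\Phi$ commutes with the automorphisms $\exp(t\delta)$, we have $\Phi'(Z)\delta(Z)=\delta(W)$, that is,

$$\Phi'(Z)H=\frac{w_i-w_j}{z_i-z_j}\,H .$$

For $i<j$ this factor is negative exactly when $\sigma(i)>\sigma(j)$. As $\dim\mathcal E_{ij}=a$, the sign of the determinant is $(-1)^{|D|+a\operatorname{inv}\sigma}$. Summing over the preimages gives (4). ■

LEMMA 2 *For $D\subseteq\{1,\dots,n-1\}$ we have $\beta_n(D)\ge1$, with equality only if $D=\emptyset$ or $D=\{1,\dots,n-1\}$.*

*Proof* Start from the identity and reverse the positions $i,\dots,j+1$ for each maximal interval $\{i,\dots,j\}$ of $D$. The result has descent set $D$. If a permutation is not monotone, some two consecutive values occupy nonadjacent positions, and interchanging them preserves the descent set. ■

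COROLLARY 1 *Let $L$ be completely $\mathbf{R_0}$ with the* **S**-*property.*

(i) *If $a$ is even or $n=1$, then $\deg L=(-1)^{|D|}\beta_n(D)\ne0$.*

(ii) *If $a$ is odd and $n=2m$, then $\deg L=(-1)^{|D'|}\beta_m(D')\neq0$, where $D'=\{j:2j\in D\}$.*

*Proof* Since $n\notin D$, part (i) follows from (4) and Lemma 2.

For (ii) we use a standard involution, compare [21]. Given $\sigma$, find the least $j$ for which the values $2j-1$ and $2j$ occupy nonadjacent positions, and interchange them. This preserves the descent set and reverses the sign, so these terms of (4) cancel.

In each remaining permutation, every pair $\{2j-1,2j\}$ occupies a pair of positions $\{2i-1,2i\}$. The order within the pairs is prescribed by the odd elements of $D$. The pairs themselves are arranged by an arbitrary permutation $\tau$ of $\{1,\dots,m\}$ with descent set $D'$. Since $\operatorname{inv}\sigma=4\operatorname{inv}\tau+|D|-|D'|$, the formula follows. ■

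## 4. Solvability for self-adjoint transformations

Corollary 1 leaves out only $S^n$ with $n\ge3$ odd. There the degree can vanish although $n\notin D$, as it does for $n=3$ and $D=\{1\}$. For self-adjoint $L$ we can use homology instead. Let $b(A)$ be the total dimension of the reduced homology of a space $A$ with coefficients in $\mathbb Z_2$. We need two classical results.

*Morse inequality* [2, Chapter I]. Let $\varphi$ be a $C^1$ function on a Euclidean space with $\|\nabla\varphi(X)\|\to\infty$ as $\|X\|\to\infty$. Suppose it has finitely many critical points, and is smooth with nonsingular Hessian near each of them. If $\gamma$ is below all critical values and $\{\varphi\le\gamma\}$ is nonempty, then the number of critical points is at least $b(\{\varphi\le\gamma\})$.

*Smith inequality* [1, Chapter III]. If a finite $2$-group of linear maps preserves a compact semialgebraic set $A$ and has a nonempty fixed set $A_0$ in $A$, then $b(A)\ge b(A_0)$.

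THEOREM 3 *Let $L:S^n\to S^n$ be self-adjoint and completely $\mathbf{R_0}$, with the* **S**-*property. Then SDLCP$(L,Q)$ has a solution for every $Q$, and at least $\beta_n(D)$ solutions for almost every $Q$.*

*Proof* If $D=\emptyset$, then $\deg L=1$ and we are done. Let $D\ne\emptyset$. Scaling $L$ does not change the number of solutions, so assume $\|L\|<1$. It suffices to find $\beta_n(D)$ solutions for each regular $Q$, since a $Q$ with no solution is regular. Fix a regular $Q$ and put

$$f(X)=\tfrac12\langle X,L(X)\rangle+\langle Q,X\rangle .$$

*Step 1.* In the notation of (5), define the closed cones

$$K^-=\{X\succeq0:\lambda_r=0\text{ for }r\notin D\},\qquad K^+=\{X\succeq0:\lambda_r=0\text{ for }r\in D\},$$

and let $\Delta=\{X\in K^-:\sum\lambda_r=1\}$. We claim that $b(\Delta)\ge\beta_n(D)$.

The diagonal matrices with entries $\pm1$ act on the compact semialgebraic set $\Delta$ by conjugation. The fixed set consists of the diagonal matrices in $\Delta$. It is the simplicial complex of chains of subsets of $\{1,\dots,n\}$ whose cardinalities lie in $D$. The chains with a given set $B$ of cardinalities are equinumerous with the permutations whose descent set is contained in $B$. By inclusion and exclusion, the reduced Euler characteristic of this complex is $\pm\beta_n(D)$, see [19, Chapter 3]. The Smith inequality proves the claim.

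*Step 2.* We show that $\Delta$ embeds as a retract of $K_\gamma=\{X\in K:f(X)\le\gamma\}$ for all sufficiently negative $\gamma$. Define $h:K\to K$ by

$$h(X)=\sum_r\lambda_rV_r(C_r).$$

This map is a bijection. Indeed, let $U\ne0$ in $K$ have support $C$ of rank $p$. In any representation $U=h(X)$ the largest idempotent must be $C$, and $\lambda_p$ must be the unique positive number with $U-\lambda_pV_p(C)\in\partial F_C$. The remainder has smaller support, so existence and uniqueness follow by induction on $p$. Since $h$ is also continuous and homogeneous, it is proper, and hence a homeomorphism.

For $r\le p$, (3) gives $s_p\langle V_p(C_p),L(V_r(C_r))\rangle>0$. As $L$ is self-adjoint, it follows that $\langle U,L(U)\rangle$ is negative on $h(K^-)\setminus\{0\}$ and positive on $h(K^+)\setminus\{0\}$. So $f$ is bounded below on the closed cone $h(K^+)$, and $K_\gamma$ misses this cone when $\gamma$ is sufficiently negative. For large $R$, the map $X\mapsto Rh(X)$ sends $\Delta$ into $K_\gamma$. A continuous left inverse is given by $h^{-1}$ followed by

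$$X\mapsto \sum_{r\in D}\lambda_rC_r\Big/\sum_{r\in D}\lambda_r\qquad(X\in K\setminus K^+).$$

Hence $b(K_\gamma)\ge b(\Delta)$.

*Step 3.* We remove the constraint by means of the forward-backward envelope [20]. For $X\in S^n$ let

$$\varphi(X)=\min_{U\in K}\Big[f(U)+\tfrac12\langle U-X,(\mathrm{id}-L)(U-X)\rangle\Big].$$

The bracket is a convex quadratic in $U$ with Hessian $\mathrm{id}$. Its minimizer is $\pi(X)=(X-L(X)-Q)_+$, and

$$\nabla\varphi(X)=(\mathrm{id}-L)(X-\pi(X)).$$

So the critical points of $\varphi$ are the solutions of SDLCP$(L,Q)$. The map $X-\pi(X)$ differs by at most $\|Q\|$ from the homogeneous map $X-(X-L(X))_+$, which vanishes only at $0$ by the $\mathbf{R_0}$-property. Hence $\|\nabla\varphi(X)\|\to\infty$ as $\|X\|\to\infty$.

At a solution $X$, put $Z=X-L(X)-Q$, so that $\Phi_L(Z)=-Q$. By regularity the positive part map is smooth near $Z$. Let $J$ be its derivative there. Then

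$$\det\big(\mathrm{id}-J(\mathrm{id}-L)\big)=\det\big(\mathrm{id}-(\mathrm{id}-L)J\big)=\det\Phi_L'(Z)\ne0,$$

so the Hessian of $\varphi$ at $X$ is nonsingular.

Finally, $\varphi\le f$ on $K$ and $f\circ\pi\le\varphi$ everywhere. Thus $K_\gamma\subseteq\{\varphi\le\gamma\}$, and $\pi$ maps the latter set into $K_\gamma$. For $X\in K_\gamma$, the convex bracket dominates $f$ and is at most $f(X)$ on the segment from $X$ to $\pi(X)$. So the restriction of $\pi$ to $K_\gamma$ is homotopic to the identity within $K_\gamma$. Therefore

$$b(\{\varphi\le\gamma\})\ge b(K_\gamma)\ge\beta_n(D).$$

Taking $\gamma$ below all critical values and applying the Morse inequality completes the proof. ■

*Remark 1* When $D=\emptyset$ we have $K^+=K$, and Step 2 shows that $L$ is strictly copositive. This is the class described in [16, Theorem 6].

## 5. Relationship between Q-property and S-property

The following example shows that self-adjointness cannot be dropped from Theorem 3.

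*Example 1* Let $n\ge3$ and $k\le n-2$ be odd positive integers, and choose $\mu$ with $k<1/\mu<k+1$. Let $A=\operatorname{diag}(0,A_1)$, where $A_1$ is any nonsingular skew-symmetric matrix of order $n-1$. Define $L:S^n\to S^n$ by

$$L(X)=\mu\operatorname{tr}(X)I-X+AX-XA .$$

Since $L(I)=(\mu n-1)I$, the **S**-property holds. On a face $F=F_C$ of rank $r$, the matrix $C$ is an eigenvector of $L_{FF}$ with eigenvalue $\mu r-1\ne0$. The traceless part of $\operatorname{span}F$ is invariant, and there $L_{FF}$ is the sum of $-\mathrm{id}$ and a skew-adjoint map. So all principal minors are nonzero, and $D=\{1,\dots,k\}$.

Take $Q=\operatorname{diag}(-1,0,\dots,0)$, and suppose $X$ is a solution with $Y=L(X)+Q$. The matrix $AX-XA$ is orthogonal to $I$ and to $X$. It is orthogonal to $Q$ because $AQ=QA=0$, and to $Y$ because $XY=YX=0$. Taking its inner product with $Y=L(X)+Q$ gives $AX=XA$.

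Hence $X=\operatorname{diag}(x,X_1)$, where $X_1$ commutes with $A_1$ and so has even rank, say $2j$. With $t=\mu\operatorname{tr}X$ we have

$$Y=\operatorname{diag}(t-1-x,\;tI-X_1).$$

Thus $0\le x\le t-1$, and the nonzero eigenvalues of $X_1$ equal $t$. Now $t=\mu(x+2jt)$ gives $2j\le1/\mu<2j+1$, which is impossible since $k$ is odd. So $L$ does not have the **Q**-property.

THEOREM 4 *For a nonzero Euclidean Jordan algebra $\mathcal E$, the following are equivalent.*

(i) *The* **Q**- *and* **S**-*properties coincide for completely $\mathbf{R_0}$ transformations on $\mathcal E$.*

(ii) *They coincide for transformations on $\mathcal E$ with nonzero principal minors.*

(iii) *$\mathcal E$ is simple and is not isomorphic to $S^n$ with $n\geq3$ odd.*

*For self-adjoint completely $\mathbf{R_0}$ transformations, the two properties coincide on every simple $\mathcal E$.*

*Proof* The **Q**-property always implies the **S**-property, as one sees by taking $Q=-I$. Under (iii), Corollary 1 shows that a completely $\mathbf{R_0}$ transformation with the **S**-property has nonzero degree. This proves (iii) $\Rightarrow$ (i). Lemma 1 gives (i) $\Rightarrow$ (ii).

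For (ii) $\Rightarrow$ (iii), Example 1 excludes $S^n$ with $n\ge3$ odd. If $\mathcal E=\mathcal E_1\oplus\mathcal E_2$ with units $I_1,I_2$, put

$$L(X_1,X_2)=(\operatorname{tr}(X_2)I_1-X_1,\;X_2).$$

Every principal subtransformation is block triangular with diagonal blocks $\pm\mathrm{id}$, and $L(I_1/2,I_2)\succ0$. For $Q=(-I_1,I_2)$, complementarity forces $X_2=0$, and then $Y_1=-X_1-I_1\not\succeq0$. So (ii) fails.

The last assertion follows from (iii) $\Rightarrow$ (i) and Theorem 3. ■

COROLLARY 2 *Let $\mathcal E$ be simple, and assume that $L$ is self-adjoint if $\mathcal E\cong S^n$ with $n\ge3$ odd.*

(i) *If $L$ is completely $\mathbf{R_0}$, then exactly one of $L$ and $-L$ has the* **Q**-*property, and $L$ has it if and only if $L^*$ does.*

(ii) *If $L_{FF}$ has the $\mathbf{R_0}$-property for all faces $F\ne K$, then the* **Q**- *and* **S**-*properties of $L$ are equivalent, and they imply the $\mathbf{R_0}$-property of $L$.*

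*Proof* Part (i) follows from Theorems 1 and 4.

For (ii) it is enough to show that the **S**-property makes $L$ completely $\mathbf{R_0}$. This is clear for $n=1$. For $n\geq 2$, the proof of Theorem 1 still supplies $s_1,\dots,s_{n-1}$, and (1) holds for $F=K$. If $L$ is not completely $\mathbf{R_0}$, Lemma 1 yields $X\succ0$ with $L(X)=0$. Take $V\succ0$ with $L(V)\succ0$, and choose $t,u>0$ with $V-tX\in\partial K$ and $X-uV\in\partial K$. Then $L(V-tX)\succ0$ and $L(X-uV)\prec0$. One of these contradicts (1). ■

*Remark 2* Malik and Mohan asked whether the **Q**-property forces all complementary cones to be closed. Since the $\mathbf{R_0}$-property does so [16, Theorem 2], the answer is affirmative for the transformations on $S^n$ covered by Corollary 2(ii).

## 6. Sign sequences and the number of solutions

Theorem 1 leaves room for $2^n$ sign sequences. Comparing its part (ii) with the number of solutions reduces this to $2n$ in the following cases.

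THEOREM 5 *Let $L$ be completely $\mathbf{R_0}$ on a simple $\mathcal E$, and assume that $L$ is self-adjoint if $\mathcal E\cong S^n$ with $n\ge3$.*

(i) *The sequence $s_1,\dots,s_n$ changes sign at most once.*

(ii) *If $L$ has the* **S**-*property, then $D=\{1,\dots,k\}$ for some $0\le k\le n-1$, and SDLCP$(L,Q)$ has at least $\binom{n-1}{k}$ solutions for almost every $Q$. If in addition $a$ is even, then $\deg L=(-1)^k\binom{n-1}{k}$.*

*Proof* Under our assumptions, a transformation with the **S**-property has at least $\beta_n(D)$ solutions for almost every $Q$. This is Corollary 1 when $a$ is even or $n\le2$, and Theorem 3 otherwise. The assumptions pass to $\pm L_{FF}$ on $\operatorname{span}F$.

(i) Suppose $s_r\ne s_{r-1}$. Let $F$ have rank $r$ and put $T=s_rL_{FF}$. The signs of $T$ are $s_rs_1,\dots,s_rs_r$. So $T$ has the **S**-property and $r-1\in D(T)$.

Let $Q\in-\operatorname{ri}F$. Any solution $X$ of the problem $(T,Q)$ has $T(X)\in\operatorname{ri}F$. By Theorem 1(ii), $X\in\operatorname{ri}F$, and complementarity gives $X=-T^{-1}(Q)$. The solution is thus unique for an open set of $Q$, so $\beta_r(D(T))=1$. By Lemma 2, $D(T)=\{1,\dots,r-1\}$. Hence $s_1=\dots=s_{r-1}$, and there is no earlier change of sign.

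(ii) By (i) and $s_n=1$, the set $D$ has the stated form. A permutation with descent set $\{1,\dots,k\}$ has $\sigma(k+1)=1$ and is determined by the set of its first $k$ values, which is arbitrary in $\{2,\dots,n\}$. So $\beta_n(D)=\binom{n-1}{k}$. ■

All $2n$ sequences occur, and the bound is attained.

*Example 2* On any simple $\mathcal E$ let $L(X)=\mu\operatorname{tr}(X)I-X$, where $k<1/\mu<k+1$ and $0\le k\le n-1$. This is a self-adjoint counterpart of Howe's matrices [12]. Its principal minors are nonzero and $s_r=\operatorname{sign}(\mu r-1)$. So $L$ and $-L$ realize all sequences with at most one change of sign.

Let $Q$ have distinct eigenvalues $q_1,\dots,q_n$ close to $-1,0,\dots,0$. A solution satisfies $X+Y=tI+Q$ with $t=\mu\operatorname{tr}X$. Hence $X$ and $Y$ are diagonal in the frame of $Q$, and $t\ge-q_1$. If $\alpha$ indexes the nonzero eigenvalues of $X$, then

$$(1-\mu|\alpha|)\,t=\mu\sum_{i\in\alpha}q_i .$$

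This is compatible with $t\ge -q_1$ exactly when $1\in\alpha$ and $|\alpha|=k+1$. Each such $\alpha$ gives one solution, with $x_i=t+q_i$ for $i\in\alpha$. So there are exactly $\binom{n-1}{k}$ solutions for an open set of $Q$.

## 7. Concluding remarks

(i) On $S^n$, the signs of a completely $\mathbf{R_0}$ transformation can be read from its $n$ leading principal subtransformations. Its degree is therefore determined by $n$ strict semidefinite feasibility problems. When $n$ is even or $L$ is self-adjoint, one such problem decides the **Q**-property. We make no claim about the cost of verifying the hypothesis itself.

(ii) The completely $\mathbf{R_0}$ transformations form an open set, but for $n\geq2$ it is not dense, since $\langle X,L(X)\rangle$ must have one sign on all extreme rays. The hypothesis should not be confused with the nondegeneracy condition $XL(X)=0\Rightarrow X=0$ studied in [16].

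(iii) We do not know whether Theorem 5(i) holds for non-self-adjoint transformations on $S^n$ for every $n$. Theorems 2 and 4 do not depend on the answer.
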